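# Learning to Select Models under Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs a bandit learner not to know its model when the rewards drift. In stationary continuum-armed bandits, unknown smoothness has a polynomial price, and a learner that must forget its past would seem to owe this price in every window. We show that it is owed only once. Let $d$ be the dimension, $\alpha$ the Hölder smoothness, $B_T$ the variation budget and $T$ the horizon. For any chosen $R\in[\sqrt T,T]$, our Audit-over-Bandit (AOB) algorithm has dynamic regret
$$\widetilde O\Big(R+TR^{-\frac{\alpha}{\alpha+d}}+B_T^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}}\Big)$$
for all $\alpha>0$ and all $B_T$ simultaneously. These guarantees form the entire Pareto frontier of regret exponents. In particular, one algorithm is minimax optimal up to logarithms for every smoothness whenever $B_T\ge T^{1/4}$, and the exponent $1/4$ cannot be lowered. AOB is a black-box reduction that also covers Matérn kernels, nested arm sets and policy classes.

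## 1 Introduction

A bandit algorithm for a changing world is usually tuned with two pieces of prior knowledge. One is the *model*, such as the smoothness of the reward function or the number of arms worth considering. The other is the *variation budget* $B_T$, which limits how far the mean rewards move in $T$ rounds. Each requirement has been removed separately. With a known model, one can adapt to the drift at logarithmic cost [4, 8, 20, 24]. In a stationary environment, an unknown model has a polynomial cost, and the optimal trade-offs are known [10, 13, 18, 19]. To our knowledge, the attainable regret when both are unknown has remained open, even for Hölder functions on an interval.

The two tasks appear to conflict. Suppose that an optimal arm always lies among the first $K$ arms of a long list, with $K$ unknown. Over $w$ stationary rounds, the best guarantees have the form $r+Kw/r$, where the learner chooses $r$ [13]. Restart such an algorithm every $w$ rounds and put $R=rT/w$. The resulting bound is
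$$R+\frac{KT^2}{wR}+wB_T\ \ge\ R+T\sqrt{KB_T/R}.$$
For $B_T=T^{1/4}$, optimality at $K=2$ forces $R\lesssim T^{3/4}$. The bound is then linear at $K=\sqrt T$, although a learner who knows $K$ achieves $T^{11/12}$ [6].

We show that the conflict can be avoided. Our contributions are the following.

- We give a reduction that combines arbitrary, possibly misspecified, base learners. In the example above its regret is $\widetilde O(R+KT/R+(KB_T)^{1/3}T^{2/3})$, with neither $K$ nor $B_T$ known. This is the stationary price of model selection, paid once, plus the rate of a fully informed learner.
- For Hölder bandits of unknown smoothness under unknown drift, we characterize all attainable regret exponents. Adaptation to every $\alpha>0$ is free exactly when $B_T\ge T^{1/4}$, on the scale of exponents. Adaptation to every $\alpha\ge d/3$ is free for all $B_T\ge1$.

**Related Works.** Our starting point is the Bandit-over-Bandit (BOB) framework of Cheung, Simchi-Levi and Zhu [9]. They charge the bias of a window of length $w$ to $wB_T$, restart an inner learner on blocks, and let an outer learner choose $w$ from a geometric grid. The outer learner sees only rewards, so it can just as well choose a model. We keep this architecture and replace the outer learner, whose overhead is too large for model selection.

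The drifting environment is due to Besbes et al. [6]. Nguyen et al. [20] treat Lipschitz bandits with unknown non-stationarity. For a known kernel, Hong et al. [11] adapt to the budget, and [7, 12] determine the Matérn rate when the sup-norm budget is known too. These algorithms all take the spatial model as an input. The works [22, 26] study a different structure, the regularity of the drift in time.

For stationary rewards, Locatelli and Carpentier [18] proved that adaptation to smoothness is impossible, and Hadiji [10] found the Pareto frontier. Higher smoothness, kernels and policy classes are studied in [17, 16, 19]. General combination methods include corralling [2] and regret balancing [1, 21, 23].

Several of our tools come from this literature. The race in Section 4 is a randomized regret balancing scheme in the style of [21, 23]. Randomly scheduled tests on dyadic scales appear in [4, 8, 24]. Zhang [25] adapts to an unknown number of switches on a known set of $K$ arms. That work uses dyadic regret witnesses, a fair coin that separates testing from learning, and doubling on accumulated evidence, and we use all three devices. Our addition is an audit made of rare, abortable runs of possibly wrong models. Its alarms are weighted by inverse probabilities, which lets a learner estimate its own dynamic regret without knowing which model is right.

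## 2 Problem Formulation

This section fixes the notation and the model.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The horizon $T\ge2$ is a power of two. For other horizons, round up and repeat the last reward law. Put $J=1+\log_2T$. For a power of two $w\le T$, let $\mathcal D_w$ be the partition of $[T]$ into consecutive *blocks* of $w$ rounds. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log T$.

### 2.2 Learning Model

In round $t$ the learner chooses $X_t$ from a fixed set $\mathcal X$. It observes a reward $Y_t\in[0,1]$ with mean $f_t(X_t)$, and possibly side information. Given the action, the observation is drawn independently of the past, from a law fixed before play begins. Define the gap $\Delta_t(x)=\sup f_t-f_t(x)$. The dynamic regret and the variation of an interval $I$ are
$$\mathcal R_T=\mathbf E\sum_{t=1}^T\Delta_t(X_t),\qquad V(I)=\sum_{t,t+1\in I}\|f_{t+1}-f_t\|_\infty .$$
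We assume $V([T])\le B_T\le T$. The learner does not know $B_T$.

**Hölder bandits.** Our main example has $\mathcal X=[0,1]^d$. Fix $\lambda>0$. A function $f:\mathcal X\to[0,1]$ belongs to $\mathcal H(\alpha)$ if for each $x$ there is a polynomial $p_x$ of degree less than $\alpha$ such that
$$|f(y)-p_x(y)|\le\lambda\|y-x\|_\infty^\alpha\quad\text{for all }y.$$
Let $\mathcal R_T(\alpha,B)$ be a policy's worst regret over environments with every $f_t\in\mathcal H(\alpha)$ and variation at most $B$. The learner knows neither $\alpha$ nor $\lambda$. Hidden constants in this example may depend on $\alpha,\lambda,d$, and hidden powers of $\log T$ may depend on $d$.

**Base learners.** We are given $N$ algorithms. A copy of one is told $T$ and a block length, and then acts whenever it is called. For a block $I$, define
$$\mathrm{Reg}_i(I)=\max_{E\subseteq I}\ \mathbf E\sum_{t\in E}\Delta_t(X_t),$$
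where a fresh copy of learner $i$ is called in the rounds of $E$ only.

Learner $i$ has a nominal complexity $\kappa_i\ge1$. A block $I$ is *spoiled* for $i$ if $\mathrm{Reg}_i(I)>2\sqrt{\kappa_i|I|}$. Drift can spoil some blocks, and a wrong model can spoil all of them.

A *configuration* is a pair $c=(i,w)$ of a learner and a block length. There are $M=NJ$ configurations. We put $L=\ln(2MT)$.

## 3 Lower Bound

We begin with two obstructions, one due to the unknown model and one due to drift.

**Theorem 1.** *For any $\alpha,\alpha'>0$ there is $c>0$, depending only on $\alpha,\alpha',\lambda,d$, such that every policy satisfies*

*(a)* $\ \mathcal R_T(\alpha,0)\ge c\,T\,\big(1+\mathcal R_T(\alpha',0)\big)^{-\alpha/(\alpha+d)}$;

*(b)* $\ \mathcal R_T(\alpha,B)\ge c\,T\,(B/T)^{\alpha/(3\alpha+d)}$ *for $0<B\le T$.*

*Sketch Proof.* A policy with small regret on a smooth function rarely visits its suboptimal region, so a narrow bump can hide there. For (b), a bump is relocated before it can be found. These are the constructions of [10, 18] and [6, 7, 12]. Appendix A proves both parts in our setting. ∎

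One might expect the two obstructions to compound. The rest of the paper shows that they only add.

## 4 Race among Restarted Learners

Our first tool runs all configurations side by side. A *race* starts at some round $t_0$ with a *level* $\Lambda\ge1$. Each round is independently declared a *race round* or an *audit round* by a fair coin. It also receives an independent, uniformly random *owner* among the $M$ configurations.

*Candidate* $c=(i,w)$ starts a fresh copy of learner $i$ at $t_0$ and at the start of each later block of $\mathcal D_w$. The copy is called only in race rounds owned by $c$. Its next action is always drawn in advance, so it has a *proposal* $x_t^c$ before the coin of round $t$ is tossed. Its score is
$$Z_t^c=2M\sum_{s=t_0}^tY_s\,\mathbf 1\{s\text{ is a race round owned by }c\}.$$
After each round, every candidate whose score is more than $\Lambda$ below the best surviving score is eliminated.

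*Playing the baseline* means playing the proposal of a uniformly random survivor, without giving that survivor any feedback. In a race round we play the owner's proposal if the owner survives, and the baseline otherwise. Let $g_t$ be the average of $\Delta_t(x_t^c)$ over the survivors. Finally, let
$$U=\min_{(i,w)}\sum_{I\in\mathcal D_w}\mathrm{Reg}_i(I)\tag{1}$$
be the regret bound of the best restarted learner.

**Lemma 1.** *With probability at least $1-(4MU+6M^{3/2}\sqrt T)/\Lambda$, we have $\sum_{t=t_0}^Tg_t\le3M\Lambda$.*

*Sketch Proof.* Gaps are nonnegative, so no candidate can get far ahead of one with small regret. That candidate survives, and every other survivor stays close to it. See Appendix B. ∎

## 5 Audited Race: Estimating One's Own Dynamic Regret

A race works when $\Lambda$ is somewhat larger than the unknown $U$. We now add a test that detects a level that is too low.

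### 5.1 Design Intuition

At a low level, the only correct model may be eliminated while a simpler one happens to be adequate. After further drift all survivors may be poor, and comparisons among them will not reveal it.

We therefore give every configuration occasional fresh runs, called *probes*. If a probe earns $a$ more than the baseline in mean reward, then the baseline has regret at least $a$, whatever the probe's model. If a probe falls $a$ behind, we abort it. A wrong model thus costs only about $a\approx\sqrt{\kappa_iw}$ per probe.

A total allowance of $\Lambda$ pays for probing a fraction $q\approx\Lambda w/(aT)$ of the blocks. One successful probe then stands for regret
$$a/q\approx\kappa_iT/\Lambda .$$
This resolution is the same for all block lengths, and it equals the stationary price of model $i$. Regret is pooled over the whole race, so individual changes never need to be detected.

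### 5.2 Design Details

For $c=(i,w)$, set
$$a_c=32M\sqrt{\kappa_iwL},\qquad q_c=\min\Big\{1,\frac{\Lambda w}{a_cT}\Big\}.$$

**Algorithm 1: Audited race at level $\Lambda$.** Start a race at round $t_0$ and set $\widehat G=0$. In each round $t$, do the following.

1. For each $c=(i,w)$ such that a block of $\mathcal D_w$ starts at $t$, discard any old probe of $c$. With probability $q_c$, launch a new probe, consisting of a fresh copy of learner $i$ and a counter $W=0$.
2. Draw the coin and the owner. In a race round, act as in Section 4.
3. In an audit round whose owner has no live probe, play the baseline.
4. In an audit round whose owner $c$ has a live probe, draw a fair sign $\sigma_t$.
   - If $\sigma_t=+1$, play the probe's proposal and give the probe the feedback. Otherwise play the baseline.
   - Add $2M\sigma_tY_t$ to $W$.
   - If $W\le-a_c$, end the probe.
   - If $W\ge a_c$, end the probe, raise an *alarm*, and add $a_c/q_c$ to $\widehat G$.
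5. Stop if $\widehat G\ge24M^2\Lambda$.

### 5.3 Regret Analysis

Let $\tau\le T$ be the last round of Algorithm 1. Put $\bar g_t=g_t\mathbf 1\{t\text{ is an audit round}\}$ and
$$\Gamma=\mathbf E\sum_{t=t_0}^\tau\bar g_t .$$
The race never uses data from audit rounds, so we can imagine it continuing until $T$. Let $\mathcal B$ be the $\sigma$-field generated by all the coins and by this continued race. It excludes the owners of the audit rounds.

Fix $R\ge1$. Let $\Psi_i(w)$ be the sum of $\sqrt{\kappa_i|I|}$ over all blocks $I$ of length at most $w$ that are spoiled for $i$. Define
$$A=\min_{(i,w)}\Big\{\frac{\kappa_iT}{R}+T\sqrt{\frac{\kappa_i}{w}}+\Psi_i(w)\Big\}.\tag{2}$$
The next three lemmas say that the audit notices large regret, does not greatly overstate regret on average, and is cheap.

**Lemma 2.** *If $\Lambda\ge R$, then $\mathbf E\big[\sum_{t=t_0}^\tau\bar g_t\mid\mathcal B\big]\le192M^2\Lambda+CM^3LA$.*

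**Lemma 3.** *The final value of $\widehat G$ satisfies $\mathbf E\,\widehat G_\tau\le2M\Gamma+1$.*

**Lemma 4.** *The expected regret in rounds $t_0,\dots,\tau$ is at most $2\Gamma+\Lambda$.*

*Sketch Proof.* We charge the baseline's regret to blocks on which it exceeds twice the alarm threshold. On such a block, if it is unspoiled, a launched probe raises an alarm with probability at least $1/2$. Conversely, an alarm almost always certifies regret that has already occurred. A probe's expected cost is proportional to minus its expected final counter, which the abort rule bounds. Appendix C has the full arguments. ∎

## 6 Audit-over-Bandit (AOB) Algorithm: Paying for Model Selection Once

### 6.1 Design Challenges

The outer learner of BOB has overhead of order $\sqrt{HT}$, where $H$ is the longest window offered. Complex models need long windows, and the overhead is incurred even when the simplest model is correct. In the example of Section 1 it is $T^{5/6}$, against a target of $T^{3/4}$ for two arms. The reduction of [24] avoids this overhead, but needs valid optimistic estimates, which a wrong model does not supply.

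The audit has a difficulty of its own. One alarm from a complex model can carry far more weight than $\Lambda$, so $\widehat G$ need not concentrate. We therefore control only the expected level, which Lemma 3 is enough to do.

### 6.2 Design Details

**Algorithm 2: AOB with parameter $R\ge1$.**

1. Set $\Lambda=R$.
2. While rounds remain and $\Lambda<T$, run Algorithm 1 afresh at level $\Lambda$, and then double $\Lambda$.
3. Play arbitrarily in any remaining rounds.

The parameter $R$ is the regret that the user is willing to spend on the simplest model. It encodes no knowledge of the environment, and Theorem 1(a) shows that some such choice is unavoidable.

### 6.3 Regret Analysis

**Theorem 2.** *For any base learners and any environment, with $U$ and $A$ as in (1) and (2),*
$$\mathcal R_T(\mathrm{AOB})\le14MR+CM^5L\,(U+A).$$

*Sketch Proof.* Lemma 1 bounds the baseline's regret when the race succeeds, and Lemma 2 bounds it when the race fails. Lemma 3 then shows that the expected next level is at most half the current one, plus a term of order $U+A$. See Appendix D. ∎

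**Corollary 1.** *Suppose that for some learner $i$ and some unknown $\gamma\ge1$ and $\zeta\ge0$, every block satisfies*
$$\mathrm{Reg}_i(I)\le\sqrt{\kappa_i|I|}+\gamma|I|\big(\zeta+V(I)\big).\tag{3}$$
*If $N$ is polylogarithmic in $T$, then*
$$\mathcal R_T(\mathrm{AOB})=\widetilde O\Big(R+\frac{\kappa_iT}{R}+\gamma\zeta T+(\gamma\kappa_iB_T)^{1/3}T^{2/3}\Big).$$

Here $\zeta$ is the approximation error of model $i$. Nothing is required of the other learners.

## 7 The Pareto Frontier and Further Applications

For Hölder bandits we use phased elimination [15] with piecewise polynomials.

**Lemma 5.** *Let $m=J^d$. For each integer $k\ge1$ there is a learner with $\kappa=169J^2m^3k^d$ that has the following property. Whenever every $f_t\in\mathcal H(\alpha)$ and $T\ge2^\alpha$, it satisfies (3) with $\gamma=4mJ$ and $\zeta=\lambda k^{-\alpha}$.*

The proof is in Appendix E. We run AOB on these learners for $k=1,2,4,\dots,T$.

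For a sequence of policies indexed by $T$, define its *rate function* on $\alpha>0$ and $\rho\le1$ by
$$\theta(\alpha,\rho)=\limsup_{T\to\infty}\frac{\ln(1+\mathcal R_T(\alpha,T^\rho))}{\ln T}.$$
For $\mu\in[1/2,1]$, put
$$\theta_\mu(\alpha,\rho)=\max\Big\{\mu,\ \ 1-\frac{\mu\alpha}{\alpha+d},\ \ 1-\frac{(1-\rho)\alpha}{3\alpha+d}\Big\}.$$

**Theorem 3.** *(a) For $R\in[\sqrt T,T]$, AOB satisfies, simultaneously for all $\alpha>0$ and $B\in[0,T]$,*
$$\mathcal R_T(\alpha,B)=\widetilde O\Big(R+TR^{-\frac{\alpha}{\alpha+d}}+B^{\frac{\alpha}{3\alpha+d}}T^{\frac{2\alpha+d}{3\alpha+d}}\Big).$$
*In particular, with $R=T^\mu$ its rate function is at most $\theta_\mu$.*

*(b) For every sequence of policies there is $\mu\in[1/2,1]$ such that $\theta\ge\theta_\mu$ everywhere.*

The first two terms of $\theta_\mu$ form the stationary frontier of [10]. For $\rho\in[0,1]$, the third term is the minimax exponent when $\alpha$ and $B_T$ are both known. Adaptation is free when this term dominates.

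**Corollary 2.** *(a) With $R=T^{3/4}$, AOB is minimax optimal up to logarithms for all $\alpha>0$ and all $B_T\ge T^{1/4}$.*

*(b) With $R=T^{2/3}$, the same holds for all $\alpha\ge d/3$ and all $B_T\ge1$.*

*(c) If $B_T=T^\rho$ with $0\le\rho<1/4$, no policy attains the minimax exponent for all $\alpha>0$, even if it knows $B_T$.*

Theorem 2 applies to other families of models as well.

**Corollary 3.** *(a) Matérn kernels. Replace $\mathcal H(\alpha)$ by the $[0,1]$-valued functions in a ball of the Matérn-$\alpha$ reproducing kernel Hilbert space whose interior contains the constant $1/2$. The statements about rate functions in Theorem 3 remain true.*

*(b) Nested arms. Suppose there are at most $T$ arms, and in every round one of the first $K$ is optimal. Let $S$ be the number of stationary segments. Without knowing $K$, $B_T$ or $S$, AOB achieves*
$$\widetilde O\Big(R+KT/R+\min\big\{(KB_T)^{1/3}T^{2/3},\sqrt{KST}\big\}\Big).$$

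*(c) Policy classes. Consider $K$-armed contextual bandits whose context-reward law has total-variation drift at most $B_T$. Take polylogarithmically many finite policy classes $\Pi_i$, and put $\kappa_i=1+2K\ln|\Pi_i|$. For every $i$ such that $\Pi_i$ contains an optimal policy in each round, AOB achieves*
$$\widetilde O\big(R+\kappa_iT/R+(\kappa_iB_T)^{1/3}T^{2/3}\big).$$

Appendix F proves Theorem 3 and Corollaries 2 and 3. All our guarantees are in expectation, for a fixed action set and oblivious drift. The logarithmic factors are large and have not been optimized.

## A Proof of Theorem 1

Rewards are Bernoulli. We use $\mathrm{kl}(\frac12,\frac12+u)\le4u^2$ for $|u|\le\frac14$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with maximum $1$ and support in $(0,1)^d$. For an integer $k\ge1$, split $[0,\frac12]^d$ into $K=k^d$ equal cubes, and let $\phi_j$ be $\phi$ rescaled to cube $j$. Let $\phi_0$ be $\phi$ rescaled to $[\frac12,1]^d$. Put $\epsilon=c_0k^{-\alpha}$ and
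$$h_0=\tfrac12+\epsilon\phi_0,\qquad h_j=h_0+2\epsilon\phi_j,\qquad h_j'=\tfrac12+\epsilon\phi_j .$$
By Taylor's theorem, we can choose $c_0\le1/128$, independent of $k$, so that all these functions lie in $\mathcal H(\alpha)$ and $h_0$ also lies in $\mathcal H(\alpha')$. Let $n_j$ count the plays in the interior of cube $j$.

**(a)** Put $R=1+\mathcal R_T(\alpha',0)$ and $k=\lceil R^{1/(\alpha+d)}\rceil$. Under $h_0$, each play in a small cube costs $\epsilon$, so $\sum_j\mathbf E_0n_j\le R/\epsilon$. If $\sum_j\mathbf E_0n_j\ge T/4$, the regret on $h_0\in\mathcal H(\alpha)$ is at least $\epsilon T/4$.

Otherwise, take $j$ minimizing $\mathbf E_0n_j$. The divergence between the histories under $h_0$ and $h_j$ is at most
$$16\epsilon^2\,\mathbf E_0n_j\le16\epsilon R/K\le16c_0\le1/8 .$$
Pinsker's inequality gives $\mathbf E_jn_j\le T/4+T/4$. Under $h_j$, each play outside cube $j$ costs at least $\epsilon$, so the regret is at least $\epsilon T/2$. Since $k\le2R^{1/(\alpha+d)}$, part (a) follows in both cases.

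**(b)** Put $k=\lceil(T/B)^{1/(3\alpha+d)}\rceil+1$ and $H=\lceil k^{2\alpha+d}\rceil$. Divide time into periods of length $H$, the last possibly shorter. In each period use $h_j'$ with an independent uniform $j$. The variation is at most $\epsilon T/H\le B$.

Condition on the history before a period of length $n\le H$, and compare each $h_j'$ with the constant function $\frac12$. By Pinsker's and Jensen's inequalities, the expected fraction of the period spent in the correct cube is at most
$$1/K+\sqrt{2\epsilon^2n/K}\le1/2+2c_0\le3/4 .$$
The total expected regret is therefore at least $\epsilon T/4$. Finally, $k\le3(T/B)^{1/(3\alpha+d)}$. ∎

## B Proof of Lemma 1

For the analysis, eliminated candidates continue with simulated feedback. Put $G_t^c=\sum_{s=t_0}^t\Delta_s(x_s^c)$.

The process $Z_t^c-\sum_{s=t_0}^tf_s(x_s^c)$ is a martingale whose increments have conditional variance at most $2M$. By Doob's inequality, its absolute value reaches $\Lambda/4$ with probability at most $4\sqrt{2MT}/\Lambda\le6\sqrt{MT}/\Lambda$.

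Let $c^*$ attain the minimum in (1). It is called in each round with probability $1/(2M)$, independently of its current proposal. The set of rounds in which it is called is independent of its internal randomness and of the reward noise. Hence $\mathbf EG_T^{c^*}\le2MU$, and $\Pr(G_T^{c^*}>\Lambda/2)\le4MU/\Lambda$.

Suppose that none of these $M+1$ events occurs. Then, for all $c$ and $t$,
$$\big|Z_t^c-Z_t^{c^*}-(G_t^{c^*}-G_t^c)\big|\le\Lambda/2 .$$
Since $G_t^c\ge0$, we get $Z_t^c-Z_t^{c^*}\le\Lambda$, so $c^*$ is never eliminated.

If $c$ survives into round $t$, then $Z_{t-1}^{c^*}-Z_{t-1}^c\le\Lambda$, and so $G_{t-1}^c\le2\Lambda$. Each candidate thus accumulates gap at most $2\Lambda+1\le3\Lambda$ while it survives. Since $g_t$ is at most the sum of the survivors' gaps, the lemma follows. ∎

## C Proofs of Lemmas 2, 3 and 4

### C.1 A single probe

Imagine Algorithm 1 continuing until $T$. For each $c=(i,w)$ and each $I\in\mathcal D_w$ that starts at or after $t_0$, define a virtual probe $p=(c,I)$. It runs through all of $I$, using simulated observations if it was not launched or has ended.

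Its trajectory depends only on $\mathcal B$, its internal randomness, and the owners, signs and observations of audit rounds in $I$. It does not depend on any launch decision. An alarm occurs exactly when $p$ is launched and its counter reaches $a_c$ before $-a_c$.

Condition on $\mathcal B$, and let $z_t$ be the probe's proposal. In an audit round, the conditional mean increment of $W$ is $g_t-\Delta_t(z_t)$. Writing $\bar g(E)=\sum_{t\in E}\bar g_t$, we have
$$W_t=\bar g(I\cap[t])-H_t+\xi_t .\tag{4}$$
Here $H_t\ge0$ is the sum of $\Delta_s(z_s)$ over the audit rounds of $I\cap[t]$. The process $\xi_t$ is a martingale whose increments have conditional range at most $4M$.

The probe is called in each audit round with probability $1/(2M)$, so
$$\mathbf E[H_{\max I}\mid\mathcal B]\le2M\,\mathrm{Reg}_i(I).\tag{5}$$
By the maximal Azuma–Hoeffding inequality, each of the events $\{\max_t\xi_t\ge a_c/2\}$ and $\{\min_t\xi_t\le-a_c/2\}$ has conditional probability at most
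$$\exp\big(-a_c^2/(32M^2w)\big)=e^{-32\kappa_iL}.\tag{6}$$

**Detection.** Suppose $I$ is unspoiled and $\bar g(I)\ge2a_c$. By (5) and Markov's inequality, $H_{\max I}\ge a_c/2$ has probability at most $1/4$. By (4) and (6), with probability at least $1/2$ the counter stays above $-a_c$ and finishes above $a_c$. Thus
$$\Pr(p\text{ raises an alarm}\mid\mathcal B)\ge q_c/2.\tag{7}$$

**Premature alarms.** Let $t_p$ be the first $t\in I$ with $\bar g(I\cap[t])\ge a_c/2$, or $\infty$ if there is none. Let $F_p$ be the event that the virtual counter reaches $a_c$ before round $t_p$. By (4) and (6), $\Pr(F_p)\le e^{-32\kappa_iL}$. There are at most $MT$ probes, and $\sqrt{\kappa_iL}\le e^{\kappa_iL}$. Therefore
$$\sum_p2a_c\Pr(F_p)\le64M^2T^{3/2}e^{-31L}\le1.\tag{8}$$

### C.2 Proof of Lemma 2

Condition on $\mathcal B$ throughout, and let $(i,w)$ attain the minimum in (2). Write $a(v)$ and $q(v)$ for the parameters of configuration $(i,v)$. Summing over powers of two gives $\sum_{v\le w}a(v)\le4a(w)$. Set $\bar g_t=0$ for $t<t_0$.

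Call a block $I$ of length at most $w$ *heavy* if $\bar g(I)\ge2a(|I|)$. Singletons are not heavy. For each $t\le\tau$, take the longest non-heavy block of length at most $w$ that contains $t$. Either it has length $w$, or its parent is heavy and starts no later than $\tau$. A parent has two children, so
$$\sum_{t\le\tau}\bar g_t\le\frac{2T}{w}a(w)+4\sum_{I\text{ heavy},\ \min I\le\tau}a(|I|).\tag{9}$$
We split the last sum into three parts.

*Blocks that start before $t_0$.* Such a heavy block contains $t_0$. There is at most one of each length, so they contribute at most $4a(w)$.

*Spoiled blocks.* These contribute at most $32M\sqrt L\,\Psi_i(w)$.

*The remaining blocks.* The event $\{\min I\le\tau\}$ depends only on audit randomness from before $I$. It is therefore independent of the alarm of probe $((i,|I|),I)$. By (7), the expected contribution of these blocks is at most
$$2\,\mathbf E\Big[\sum_{I:\ \min I\le\tau}\frac{a(|I|)}{q(|I|)}\mathbf 1\{\text{the probe on }I\text{ raises an alarm}\}\ \Big|\ \mathcal B\Big].$$
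Inside the bracket, blocks that end before round $\tau$ contribute at most $\widehat G_{\tau-1}<24M^2\Lambda$. For each length $v$, just one block contains $\tau$, and
$$\frac{a(v)}{q(v)}\le a(v)+\frac{a(v)^2T}{v\Lambda}\le a(v)+1024M^2L\,\frac{\kappa_iT}{R}.$$
The bracket is thus at most $24M^2\Lambda+4a(w)+1024JM^2L\,\kappa_iT/R$.

Substitute the three bounds in (9). The lemma follows from $J\le M$ and $a(w)\le Ta(w)/w=32M\sqrt L\,T\sqrt{\kappa_i/w}$. ∎

### C.3 Proof of Lemma 3

Let $\tau^{-p}\ge\tau$ be the stopping round obtained by omitting the alarm of $p$ from $\widehat G$. If $p$ raises an alarm by round $\tau$, then either $F_p$ occurs or $t_p\le\tau\le\tau^{-p}$. So $p$ contributes to $\widehat G_\tau$ at most
$$\frac{a_c}{q_c}\mathbf 1\{p\text{ is launched}\}\big(\mathbf 1_{F_p}+\mathbf 1\{t_p\le\tau^{-p}\}\big).$$
The launch of $p$ is independent of $(F_p,t_p,\tau^{-p})$.

Outside $F_p$, omitting $p$ does not change $\widehat G$ before round $t_p$. In that case $t_p\le\tau^{-p}$ implies $t_p\le\tau$. The expected contribution of $p$ is therefore at most
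$$a_c\Pr(t_p\le\tau)+2a_c\Pr(F_p).$$
If $t_p\le\tau$, then $a_c\le2\bar g(I\cap[\tau])$. The blocks of one configuration are disjoint, so the first terms sum to at most $2\Gamma$ per configuration. The second terms sum to at most $1$ by (8). ∎

### C.4 Proof of Lemma 4

Condition on the past, the launches and the proposals, just before the coin of round $t$. A race round has expected gap $g_t$, and so does a play of the baseline.

Each live probe plays its proposal $z_t$ with probability $1/(4M)$. It therefore adds $(\Delta_t(z_t)-g_t)/(4M)$ to the expected gap. This is $-1/(2M)$ times the expected increment of its counter. Summing up to the stopping time $\tau$, the expected regret equals
$$\mathbf E\sum_{t=t_0}^\tau g_t-\frac1{2M}\,\mathbf E\sum_{p\text{ launched by }\tau}W_p,$$
where $W_p$ is the last actual value of the counter of $p$.

The first term is $2\Gamma$, because $g_t$ and $\{t\le\tau\}$ are determined before the coin of round $t$. The abort rule gives $W_p\ge-a_c-2M\ge-2a_c$. Hence the second term is at most
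$$\frac1{2M}\sum_{c=(i,w)}\frac Tw\,q_c\cdot2a_c\le\Lambda.\qquad∎$$

## D Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Call the rounds spent at one level an *epoch*. There are at most $J$ epochs, including a possible last one with $\Lambda\ge T$, whose regret is at most $\Lambda$.

Condition on the history before an epoch with $\Lambda<T$. The event of Lemma 1 is $\mathcal B$-measurable. On it, $\sum_{t\le\tau}\bar g_t\le3M\Lambda$. On its complement we apply Lemma 2. This gives $\Gamma\le3M\Lambda+Q$, where
$$Q=192M^2\big(4MU+6M^{3/2}\sqrt T\big)+CM^3LA .$$
Since $A\ge\sqrt T$, we have $1\le Q\le CM^4L(U+A)$. By Lemma 4, the epoch has expected regret at most $7M\Lambda+2Q$.

Let $\Lambda_e$ be the level of epoch $e$, with $\Lambda_e=0$ if that epoch is not reached. A further epoch requires $\widehat G_\tau\ge24M^2\Lambda$. By Markov's inequality and Lemma 3, the conditional expectation of the next level is at most
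$$2\Lambda\cdot\frac{2M\Gamma+1}{24M^2\Lambda}\le\frac\Lambda2+\frac QM .$$
Thus $\mathbf E\Lambda_{e+1}\le\frac12\mathbf E\Lambda_e+Q/M$. With $\Lambda_1=R$, this yields $\sum_{e\le J}\mathbf E\Lambda_e\le2R+2JQ/M$. The total regret is at most
$$7M(2R+2JQ/M)+2JQ=14MR+16JQ.\qquad∎$$

**Corollary 1.** For every block length $w$, we have $\sum_{I\in\mathcal D_w}V(I)\le B_T$. Hence (3) gives
$$U\le T\sqrt{\kappa_i/w}+\gamma\zeta T+\gamma wB_T .$$
A spoiled block satisfies $\sqrt{\kappa_i|I|}<\gamma|I|(\zeta+V(I))$. Summing over all lengths up to $w$ gives $\Psi_i(w)\le J\gamma\zeta T+2\gamma wB_T$.

Let $w_*=\min\{T,\kappa_i^{1/3}(T/(\gamma B_T))^{2/3}\}$. If $w_*<1$, the claimed bound exceeds $T$ and is trivial. Otherwise, take a power of two $w\in(w_*/2,w_*]$. Then
$$T\sqrt{\kappa_i/w}+\gamma wB_T\le C\big(\sqrt{\kappa_iT}+(\gamma\kappa_iB_T)^{1/3}T^{2/3}\big).$$
Now use $\sqrt{\kappa_iT}\le R+\kappa_iT/R$ and Theorem 2. ∎

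## E Proof of Lemma 5

**The learner.** Split $[0,1]^d$ into $k^d$ closed cubes, treating a shared boundary point as a separate action in each cube. Let $\varphi(x)\in\mathbb R^m$ list the monomials of degree less than $J$ in each coordinate.

We use barycentric spanners [5]: every compact subset of $\mathbb R^m$ contains a basis of its span in which each element of the subset has coefficients in $[-1,1]$.

Initially all actions are active. In phase $r=0,1,\dots$, put $e_r=m\sqrt J\,2^{-r}$ and proceed as follows.

1. In each cube with active actions, choose a barycentric spanner of their feature vectors. Play each of its points $4^r$ times.
2. Define $\hat f(x)$ by combining these sample means with the spanner coefficients of $\varphi(x)$.
3. Keep the active actions with $\hat f(x)\ge\max\hat f-2e_r$, where the maximum is over the active actions of all cubes.

The active sets stay compact, because $\hat f$ is continuous in each cube.

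**Analysis.** Fix a block $I$ and a set $E\subseteq I$, and put $\eta=\lambda k^{-\alpha}+V(I)$. Approximating $f_{\min I}$ in each cube gives a function $F$ that is linear in $\varphi$ on each cube and satisfies $\|F-f_t\|_\infty\le\eta$ for all $t\in I$.

By Hoeffding's inequality, a sample mean in phase $r$ deviates from its conditional expectation by more than $\sqrt J\,2^{-r}$ with probability at most $2e^{-2J}$. At most $T$ sample means are completed, so such deviations add at most $2T^2e^{-2J}\le1$ to the expected regret. Assume that none occurs. Then $|\hat f-F|\le e_r+m\eta$ on the active set.

Let $F_r^*$ be the largest active value of $F$ in phase $r$. If a maximizer $x$ of $F$ is removed, then a maximizer $y$ of $\hat f$ is kept, and
$$F(y)\ge\hat f(y)-e_r-m\eta>\hat f(x)+e_r-m\eta\ge F_r^*-2m\eta .$$
So $F_{r+1}^*\ge F_r^*-2m\eta$. Moreover, every kept action has $F\ge F_r^*-4e_r-2m\eta$. It follows that every action played in phase $r\ge1$ has gap at most
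$$8e_r+2mr\eta+2\eta .$$
This also holds for $r=0$, since $e_0\ge1$.

Only phases $r\le J$ can be entered, so the terms in $\eta$ total at most $4mJ\eta|I|$. Phase $r$ has $n_r\le k^dm4^r$ rounds, and $\sum_rn_r\le|I|$. By Cauchy–Schwarz,
$$\sum_r8e_rn_r\le8\sqrt{Jm^3k^d}\sum_r\sqrt{n_r}\le12J\sqrt{m^3k^d|I|}.$$
Adding the contribution $1$ of the deviations gives (3). ∎

## F Proofs of Theorem 3 and Corollaries 2 and 3

**Theorem 3(a).** Horizons $T<2^\alpha$ are absorbed in the constant. Otherwise, Lemma 5 and Corollary 1 give, for each power of two $k\le T$,
$$\mathcal R_T(\alpha,B)=\widetilde O\big(R+k^dT/R+k^{-\alpha}T+(k^dB)^{1/3}T^{2/3}\big).$$
Take the largest power of two that does not exceed $\min\{R^{1/(\alpha+d)},(T/B)^{1/(3\alpha+d)}\}$. The second and fourth terms are then at most $k^{-\alpha}T$. This in turn is at most
$$2^\alpha\,T\max\big\{R^{-\alpha/(\alpha+d)},(B/T)^{\alpha/(3\alpha+d)}\big\}.$$

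**Theorem 3(b).** Let $s(\alpha)=\limsup_T\ln(1+\mathcal R_T(\alpha,0))/\ln T$, and put $\mu=\inf_\alpha s(\alpha)\le1$. Theorem 1(a) gives
$$s(\alpha)\ge1-\frac{\alpha}{\alpha+d}\,s(\alpha')\quad\text{for all }\alpha,\alpha'.$$
Taking $\alpha'=\alpha$ shows that $\mu\ge1/2$. Letting $s(\alpha')$ tend to $\mu$ shows that $s(\alpha)\ge1-\mu\alpha/(\alpha+d)$.

Stationary environments satisfy every budget, so $\theta(\alpha,\rho)\ge s(\alpha)\ge\mu$. This gives the first two terms of $\theta_\mu$, and Theorem 1(b) gives the third. ∎

**Corollary 2.** The third term of $\theta_\mu$ is the largest exactly when
$$(1-\rho)\frac{\alpha+d}{3\alpha+d}\ \le\ \mu\ \le\ 1-\frac{(1-\rho)\alpha}{3\alpha+d}.\tag{10}$$
In that case Theorem 3(a) matches Theorem 1(b) up to logarithms. For $\rho\in[0,1]$, the choice $\mu=(\alpha+d)/(2\alpha+d)$ satisfies (10), so the third term is indeed the minimax exponent.

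Condition (10) holds for $\mu=3/4$ whenever $\rho\ge1/4$. It holds for $\mu=2/3$ whenever $\rho\ge0$ and $\alpha\ge d/3$. This proves (a) and (b).

Suppose a policy attains the minimax exponent for all $\alpha$ at a given $\rho$. By Theorem 3(b), a single $\mu$ satisfies (10) for all $\alpha$. Letting $\alpha\to0$ on the left and $\alpha\to\infty$ on the right gives $1-\rho\le(2+\rho)/3$. That is, $\rho\ge1/4$, which proves (c). ∎

**Corollary 3(a).** The Matérn-$\alpha$ space on $[0,1]^d$ is norm-equivalent to the Sobolev space $H^{\alpha+d/2}$. This space embeds continuously in the Hölder space of every order below $\alpha$. The upper bound on the rate function follows from Theorem 3(a) and the continuity of $\theta_\mu$ in $\alpha$.

In Appendix A, each function differs from $1/2$ by at most two bumps. Each small bump has $H^{\alpha+d/2}$ norm $O(\epsilon k^\alpha)=O(c_0)$, and $\epsilon\phi_0$ has norm $O(c_0)$ in every fixed Sobolev space. So Theorem 1, and hence Theorem 3(b), holds for these balls.

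**Corollary 3(b) and (c).** We use three standard guarantees for $K$ arms, $n$ rounds and arbitrary rewards in $[0,1]$ [3, 14].

- EXP3 has expected regret at most $\sqrt{2nK\ln K}$ against a fixed arm.
- EXP4 has expected regret at most $\sqrt{2nK\ln|\Pi|}$ against a fixed policy in $\Pi$.
- EXP3.S, tuned for $S$, has expected regret $O(\sqrt{nKS\ln(Kn)})$ against any arm sequence with at most $S$ segments.

These extend to shorter runs by padding with zero rewards. They extend to random observations by conditioning on the table of contexts and rewards.

An action that is optimal at the start of $I$ has gap at most $2V(I)$ throughout $I$. So EXP3 or EXP4 on a correct model satisfies (3) with $\gamma=2$ and $\zeta=0$.

For (c), regard a policy as an action and the context as side information. EXP4 can draw its policy before seeing the context. Also, $\|f_{t+1}-f_t\|_\infty$ is at most the total-variation distance between the laws of the two rounds. Corollary 1 now applies.

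For (b), use EXP3 on prefixes of the arm list of doubling sizes $K'$, with $\kappa=2K'\ln(2K')$. Some prefix has $K\le K'\le2K$, and Corollary 1 gives the bound in terms of $B_T$.

For the bound in terms of $S$, also include EXP3.S on each prefix, tuned for each power-of-two number of segments, with nominal complexity $1$. Taking the appropriate one with $w=T$ in (1) gives $U=\widetilde O(\sqrt{KST})$.

In (2), use the correct EXP3 learner and a power of two $w\in(T/(2S),T/S]$. A block is spoiled only if it contains a change, so at most $S$ blocks of each length are spoiled. Hence $\Psi_i(w)\le4S\sqrt{\kappa w}$, and $A=\widetilde O(KT/R+\sqrt{KST})$. Theorem 2 completes the proof. ∎
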